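# How far can the discrete optimal symmetric kernel be improved for unimodal count data?

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete optimal symmetric kernel of Senga Kiessé and Durrieu minimises an approximation of the mean integrated squared error (MISE). We determine by how much its exact MISE, at the best tuning, can exceed that of another non-negative translation-invariant kernel when the target $f$ is unimodal. Let $n$ be the sample size and $s=1/\sum_x f(x)^2$. Up to absolute constants, the worst-case factor is $1$, $sn^{-1/5}$, $(n/s)^{1/5}$ and $n^{1/9}$ on the four ranges of $s$ separated by $n^{1/5}$, $n^{1/3}$ and $n^{4/9}$. Its maximum has order $n^{2/15}$. This order is attained, at a target depending on $n$, by a symmetric kernel that uses only even lags, and no data-driven tuning removes the loss. For unimodal densities on the real line, the corresponding factor for the Epanechnikov kernel has exact order $n^{1/9}$.

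**Keywords** Discrete kernel · Epanechnikov kernel · Exact MISE · Lower bound · Unimodality

**Mathematics Subject Classification** 62G07 · 62G20 · 60E10

## 1 Introduction

For a fixed smooth density, the kernel of Epanechnikov (1969) minimises the leading term of the MISE among non-negative kernels. Chu et al. (2017) studied versions of it for discrete variables. Senga Kiessé and Durrieu (2020, 2024) solved the corresponding variational problem on the integers and obtained a two-parameter family of discrete optimal symmetric kernels, now implemented in software (Durrieu et al., 2026). These optimality statements rest on a Taylor approximation in which the bias depends on the kernel only through its variance.

Less is known about the exact error. Watson and Leadbetter (1963) found the best kernel for a given density when negative values are allowed. For a fixed density with jumps or kinks, other kernels improve on the Epanechnikov kernel by a constant factor (van Eeden, 1985; Cline and Hart, 1991). Devroye and Penrod (1984) and Devroye (1988) gave asymptotic $L^1$ lower bounds for a fixed density. More recently, Kabgani and Lotfian (2026) weakened the smoothness needed for the classical optimality, and Hjort and Ushakov (2026) gave finite-sample upper bounds on the MISE. To our knowledge, the worst-case efficiency of the Epanechnikov kernel over unimodal distributions has not been determined, on the integers or on the line.

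This work finds its exact order in both settings. The main step is a finite-sample lower bound on the MISE of every non-negative translation-invariant kernel, with no assumption on its shape, support or moments. Explicit examples match this bound in every regime.

## 2 Discrete kernels

A *kernel* is a probability mass function (pmf) $K$ on $\mathbb Z$. Given i.i.d. observations $X_1,\dots,X_n$ with pmf $f$, it defines the estimator
$$\tilde f_K(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad x\in\mathbb Z .$$
A sequence is *unimodal* if it is non-decreasing up to some point and non-increasing afterwards. We write $\|\cdot\|$ for the $\ell^2$ norm and $U_j$ for the uniform pmf on $\{-j,\dots,j\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants.

A family $\mathcal F$ of symmetric unimodal kernels is called *standard* if its $\ell^1$ closure contains the Dirac kernel $T_0$ and, for each $k\ge1$, a kernel $T_k$ supported in $[-k,k]$ with $\|T_k\|^2\le1/k$.

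### 2.1 Examples

**Example 1** The discrete optimal symmetric kernels are
$$K^{opt}_{k,h}(y)=\frac{15(1-h)}{(2k+1)(4k^2+4k-3)}\Big(\frac{3k^2+3k-1}{5}-y^2\Big)+\frac{h}{2k+1},\quad |y|\le k,$$
with $k\ge1$ and $\frac35(1-\frac1k)<h<1$. They form a standard family, since $K^{opt}_{1,h}\to T_0$ as $h\to0$ and $K^{opt}_{k,h}\to U_k$ as $h\to1$.

**Example 2** The triangular kernels, proportional to $(p+1)^h-|y|^h$ on $|y|\le p$ (Kokonendji and Senga Kiessé, 2011), form a standard family: take $h\to0$ and $h=1$. The set of all symmetric unimodal kernels is also standard.

### 2.2 Mean integrated squared error

Put $\hat f(t)=\sum_xf(x)e^{2\pi itx}$ for $t\in\mathbb T=\mathbb R/\mathbb Z$, and let $|t|$ be the distance from $t$ to $\mathbb Z$. The exact MISE of $\tilde f_K$ is
$$R(K,f)=\|K*f-f\|^2+\frac{\|K\|^2-\|K*f\|^2}{n}
=\int_{\mathbb T}\Big(|\hat f|^2|1-\hat K|^2+\frac{(1-|\hat f|^2)|\hat K|^2}{n}\Big).\tag{1}$$
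We use the same formula for non-negative $f$ of total mass less than one. Replacing $\hat K$ by its real part does not increase (1), so asymmetric kernels bring no advantage.

The *effective support size* of $f$ is $s(f)=1/\|f\|^2$. For $s(f)>1$, the possible improvement on $\mathcal F$ is
$$\Gamma_n(f)=\frac{\inf_{K\in\mathcal F}R(K,f)}{\inf_{K}R(K,f)}\ \ge1,$$
where the infimum in the denominator runs over all kernels.

## 3 Largest improvement on the discrete optimal kernel

Define
$$\Psi(n,s)=\begin{cases}1,& s\le n^{1/5},\\ s\,n^{-1/5},& n^{1/5}\le s\le n^{1/3},\\ (n/s)^{1/5},& n^{1/3}\le s\le n^{4/9},\\ n^{1/9},& s\ge n^{4/9}.\end{cases}$$

**Theorem 1** *There are absolute constants $c,C>0$ such that, for every standard family, every $n\ge1$ and every $s>1$,*
$$c\,\Psi(n,s)\le\sup\{\Gamma_n(f):\ f\text{ a unimodal pmf},\ s(f)=s\}\le C\,\Psi(n,s).$$
*In particular, the supremum of $\Gamma_n$ over all non-degenerate unimodal pmfs has exact order $n^{2/15}$.*

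All proofs are in the appendices.

**Remark 1** For a fixed unimodal $f$, the discrete optimal kernels are within an absolute constant of the best kernel as soon as $n\ge s(f)^5$. The extremal targets must therefore vary with $n$, as in the sparse asymptotics of Hall and Titterington (1987).

**Remark 2** The bias approximation of Senga Kiessé and Durrieu (2020) uses the iterated central difference $\{f(x+2)-2f(x)+f(x-2)\}/4$, which annihilates $(-1)^x$. The worst case in Theorem 1 comes from this component. A difference between even and odd counts can be too small to create a second mode, yet large enough to rule out smoothing by any wide unimodal kernel.

## 4 Kernels that attain the bound

Fix a non-zero, even, unimodal $C^\infty$ function $G\ge0$ supported in $[-1,1]$. For an integer $d\ge2$ and a large real $M$, put $N=Md$ and
$$F(x)=\alpha\,G\Big(\frac xN+\frac{\cos(2\pi x/d)}{2\pi M}\Big),\tag{2}$$
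where $\alpha>0$ is chosen so that $\sum_{x\in\mathbb Z}F(x)^2=1/s$. The argument of $G$ has derivative $\{1-\sin(2\pi x/d)\}/N\ge0$, so $F$ is unimodal.

For integers $0\le a\le M$ and $b\ge0$ with $2b+1\le d$, let $K^\circ$ be the law of $dZ+W$, where $Z\sim U_a$ and $W\sim U_b$ are independent. This kernel is symmetric and finitely supported.

**Proposition 1** *There are absolute constants $M_0,c_0>0$ with the following property. If $M\ge M_0$ and $N\le c_0s$, then $F$ has mass at most one, every symmetric unimodal kernel $K$ satisfies*
$$sR(K,F)\gtrsim\min\Big(\frac1{M^2},\frac{s}{nd}\Big),\tag{3}$$
*and*
$$sR(K^\circ,F)\lesssim\Big(\frac aM\Big)^4+\frac1{M^2}\Big(\frac bd\Big)^4+\frac{s}{n(2a+1)(2b+1)}.\tag{4}$$

The missing mass of $F$ can be spread over a long interval with negligible effect on the risks (Appendix A.4). The resulting pmf has finite support and can be translated into $\mathbb N$. Table 1 lists the parameters.

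**Table 1** Parameters of the examples, and the resulting orders of the right-hand sides of (3) and (4).

| Range of $s$ | $d$ | $2M/c_0$ | $a$ | $b$ | (3) | (4) |
|---|---|---|---|---|---|---|
| $[n^{1/5},n^{1/3}]$ | $2$ | $s$ | $\lfloor Mn^{-1/5}\rfloor$ | $0$ | $s/n$ | $n^{-4/5}$ |
| $[n^{1/3},n^{4/9}]$ | $2$ | $(n/s)^{1/2}$ | $\lfloor M^{2/5}\rfloor$ | $0$ | $s/n$ | $(s/n)^{6/5}$ |
| $[n^{4/9},\infty)$ | $\lceil sn^{-1/3}\rceil$ | $n^{1/3}$ | $\lfloor Mn^{-7/36}\rfloor$ | $\lfloor dn^{-1/36}/4\rfloor$ | $n^{-2/3}$ | $n^{-7/9}$ |

### 4.1 Comparison with data-driven tuning

In practice the bandwidth is selected from the sample, often by cross-validation. The factor $n^{2/15}$ survives every such selection.

**Proposition 2** *For all large $n$, there are a unimodal pmf $f$ and a symmetric kernel $K^\circ$ supported on the even integers such that*
$$\mathbb E\inf_{K\ \mathrm{symmetric\ unimodal}}\|\tilde f_K-f\|^2\gtrsim n^{-1},\qquad R(K^\circ,f)\lesssim n^{-17/15}.$$

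### 4.2 Comparison with continuous data

For densities on $\mathbb R$, the MISE is the first expression in (1) with $L^2(\mathbb R)$ norms. Let $E_h$ be the Epanechnikov density on $[-h,h]$.

**Theorem 2** *Let $f$ range over the unimodal square integrable densities on $\mathbb R$, and $K$ over all square integrable probability densities. Then, for $n\ge1$,*
$$\sup_f\frac{\inf_{h>0}R(E_h,f)}{\inf_KR(K,f)}\asymp n^{1/9}.$$

Since $2/15>1/9$, the possible improvement is larger for counts than for continuous data.

## 5 Concluding comments

For unimodal targets, another non-negative kernel can beat the discrete optimal kernel by an unbounded factor, and Theorem 1 gives the order of this factor for every sample size and effective support size. The constants have not been optimised, so the results do not quantify the gain in small samples. They also do not cover kernels whose shape varies with the target point, such as the binomial kernel. The exact order for targets with several modes is left open.

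## A Appendices: Proofs

### A.1 Two lemmas on unimodal distributions

Let $f$ be a unimodal pmf and $s=s(f)$. Put
$$p(y)=\sum_xf(x)f(x+y),\qquad \omega(y)=\|f(\cdot+y)-f\|.$$
Then $p$ is a symmetric pmf and $\omega(y)^2=2/s-2p(y)$. For a symmetric kernel $K$ and $\varphi\in\ell^2$,
$$\langle\varphi,f-K*f\rangle=\frac12\sum_yK(y)\sum_x\{\varphi(x+y)-\varphi(x)\}\{f(x+y)-f(x)\}.\tag{5}$$

**Lemma 1** *The function $\omega$ is non-decreasing on $\mathbb N$, and $\omega(L)^2\ge\frac1{4s}\min(1,L/s)^2$ for every integer $L\ge1$.*

*Proof.* The first assertion is classical (cf. Hodges and Lehmann, 1954). The sets $I_\theta=\{f>\theta\}$ are nested intervals, so $\#\{I_\theta\cap(I_{\theta'}-y)\}$ is non-increasing in $y\ge0$. Integration over $\theta,\theta'>0$ shows that $p$ is non-increasing on $\mathbb N$.

It follows that $p(y)\le1/(2y+1)$, so $\omega(y)^2\ge1/s$ for $y\ge s$. With $j=\lceil s/L\rceil\le2\max(1,s/L)$, the triangle inequality gives $j\omega(L)\ge\omega(jL)\ge s^{-1/2}$. ∎

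The next lemma combines the usual truncation argument for Dirichlet forms with the device of Gallagher (1970, Lemma 1).

**Lemma 2** *Let $K$ be a symmetric kernel and $L\ge1$ an integer with $\sum_{|y|\ge L}K(y)\ge1/100$. There is a real sequence $g$ such that $\|f-g\|\le100\|f-K*f\|$ and, for every $t_0\in\mathbb T$,*
$$\int_{|t-t_0|\le1/(2L)}|t|^2|\hat g(t)|^2\,dt\le\frac{\omega(L)^2}{L^2}.$$

*Proof.* Let $\theta=\max_x\min\{f(x),f(x+L)\}$, attained at $x_0$. Put $g=\min(f,\theta)$ and $\kappa=f-g$. By unimodality, $\kappa(x)\kappa(x+y)=0$ whenever $|y|\ge L$. Since $\kappa$ is a non-decreasing 1-Lipschitz function of $f$, (5) gives
$$\|\kappa\|\,\|f-K*f\|\ge\frac12\sum_yK(y)\|\kappa(\cdot+y)-\kappa\|^2\ge\frac{\|\kappa\|^2}{100}.$$
This proves the first claim.

The sequence $g$ is non-decreasing on $(-\infty,x_0+L]$ and non-increasing on $[x_0,\infty)$. It is therefore monotone on every interval $[x,x+L]$. Consequently
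$$S(x)=\sum_{j=0}^{L-1}\{g(x+j+1)-g(x+j)\}e^{2\pi it_0j}$$
satisfies $|S(x)|\le|g(x+L)-g(x)|\le|f(x+L)-f(x)|$, and so $\|S\|\le\omega(L)$. For $|t-t_0|\le1/(2L)$,
$$|\hat S(t)|=2|\sin\pi t|\,|\hat g(t)|\,\Big|\frac{\sin\pi L(t-t_0)}{\sin\pi(t-t_0)}\Big|\ge4|t|\,|\hat g(t)|\,\frac{2L}{\pi}.$$
Parseval's identity completes the proof. ∎

### A.2 Proof of the upper bound in Theorem 1

Let $f$ be unimodal with $s(f)=s>1$. Let $K$ be a kernel, which we may take symmetric, and let $Y\sim K$. Write
$$r=R(K,f),\qquad R^*=\inf_{\mathcal F}R(\cdot,f),\qquad \rho=\frac{R^*}{r},\qquad v=\|K\|^2,\qquad z=\frac1{sr}.$$
Step 1 shows that $r>0$. Since $\Psi\ge1$, we may assume that $\rho$ exceeds a large absolute constant. It then suffices to prove
$$\rho\lesssim sn^{-1/5}\qquad\text{and}\qquad\rho\lesssim\max\{(n/s)^{1/5},n^{1/9}\}.\tag{6}$$

**Step 1: preliminary bounds.** Using $T_0$, and then $T_k$ with $k\to\infty$, we get $R^*\le(1-1/s)/n$ and $R^*\le1/s$. Thus $nr\le1/\rho$ and $z\ge\rho$.

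Minimising the integrand of (1) over the value of $\hat K(t)$ gives
$$nr\ge\int|\hat f|^2(1-|\hat f|^2)=\sum_{y\ne0}p(y)\int|\hat f(t)|^2(1-\cos2\pi yt)\,dt .$$
For $y\neq0$, the set $\{t:|yt|<1/(4s)\}$ has measure $1/(2s)$, so it carries at most half of $\int|\hat f|^2=1/s$. Outside it, $1-\cos2\pi yt\ge1/(2s^2)$. Hence $nr\ge(1-1/s)/(4s^3)$ and $\rho\le4s^3$. So $s$ is large too, and (1) gives
$$v\le nr+1/s\le1/4.\tag{7}$$

**Step 2: the scale of $K$.** Let $L$ be the least non-negative integer with $\Pr(|Y|>L)\le1/100$. By (7), $K(0)\le1/2$, so $L\ge1$ and $\Pr(|Y|\ge L)>1/100$. Put $J=Lv$. The Cauchy–Schwarz inequality gives $0.99^2\le(2L+1)v$, whence $J\ge1/4$.

By the monotonicity of $\omega$ and (5),
$$\omega(L)^2\le100\,\mathbb E\,\omega(Y)^2=200\langle f,f-K*f\rangle\le200\sqrt{r/s}=200\,r\sqrt z.\tag{8}$$
Lemma 1 now gives $\min(1,L/s)^2\le800z^{-1/2}$. As $z$ is large,
$$1/s\lesssim z^{-1/4}/L=z^{-1/4}v/J.$$
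In particular $1/s\le v/2$, so $v\le2nr$ by (7). Dividing the last display by $r$, we obtain
$$z^{5/4}\lesssim n/J.\tag{9}$$
Thus $z\lesssim n^{4/5}$ and $\rho\le1/(nr)=sz/n\lesssim sn^{-1/5}$. This is the first part of (6).

**Step 3: the frequencies preserved by $K$.** Let $B_u=\{t\in\mathbb T:1-\hat K(t)\le u^2\}$. These sets are symmetric. Since $1-\hat K(t)=\frac12\mathbb E|1-e^{2\pi itY}|^2$, Minkowski's inequality gives
$$B_u+B_{u'}\subset B_{u+u'}.$$
The use of this inclusion follows Halász (1977).

For $|t|\le1/(25L)$ we have $1-\hat K(t)\le2/100+2\pi^2/625\le1/16$, so $t\in B_{1/4}$. Hence $B_{1/2}$ contains the arc of radius $1/(25L)$ around each point of $B_{1/4}$. On $B_{1/2}$ we have $\hat K\ge3/4$, so this set has measure at most $2v$.

Call a set *separated* if its points are at mutual distance at least $1/(2L)$. The arcs around the points of a separated set are disjoint. Therefore
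$$\text{every separated subset of }B_{1/4}\text{ has at most }25J\text{ points.}\tag{10}$$

**Step 4: the bias of a standard kernel.** Let $k=\lceil2/(nR^*)\rceil$. Since $nR^*\le1$, we have $k\le3/(nR^*)$. Together with $v\le2nr$, this yields
$$kv\le6/\rho,\qquad z=\frac{\rho}{sR^*}\le\frac{\rho nk}{s}.\tag{11}$$
The variance term of $T_k$ is at most $1/(nk)\le R^*/2$, so $\|T_k*f-f\|^2\ge\rho r/2$. Also $|1-\hat T_k(t)|\le20\min(1,k^2|t|^2)$. With $w(t)=\min(1,k^4|t|^4)$, we get
$$\int w|\hat f|^2\ge\rho r/800 .$$
Take $u=(1600/\rho)^{1/4}\le1/4$. By (1), the integral of $|\hat f|^2$ outside $B_u$ is at most $r/u^4=\rho r/1600$. Let $g$ be given by Lemma 2, so that $\|f-g\|^2\le10^4r$. Then
$$\int_{B_u}w|\hat g|^2\ge\frac{\rho r}{3200}-10^4r\gtrsim\rho r.\tag{12}$$

On any arc $I$ of radius $1/(2L)$, Lemma 2, (8) and (11) give
$$\int_Ik^2|t|^2|\hat g|^2\lesssim\frac{k^2r\sqrt z}{L^2}=\frac{(kv)^2r\sqrt z}{J^2}\lesssim\frac{r\sqrt z}{\rho^2J^2}.$$
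Suppose that a subset of $B_u$ carries at least a third of the integral in (12), is covered by $m$ such arcs, and satisfies $w(t)\le\mu k^2|t|^2$ throughout. Then
$$\rho^3\lesssim\mu m\sqrt z/J^2.\tag{13}$$

**Step 5: three frequency ranges.** At least one of the following three parts of $B_u$ carries a third of the integral in (12).

*(i) The part $|t|\le1/(2L)$.* Take $m=1$ and $\mu=(k/L)^2=(kv/J)^2\lesssim\rho^{-2}$. Then (13) and (9) give $\rho^5\lesssim\sqrt z\lesssim n^{2/5}$. Hence $\rho\lesssim n^{2/25}\le n^{1/9}$.

*(ii) The part $|t|>k^{-3/4}$.* Take $\mu=k^{-1/2}$. The arcs centred on a maximal separated subset cover this part, so we may take $m\le25J$ by (10). Then (13) gives
$$\rho^6k\lesssim z.\tag{14}$$
By (11), this implies $\rho^5\lesssim n/s$.

*(iii) The part $1/(2L)<|t|\le k^{-3/4}$.* Let $t_1<\dots<t_l$ be a maximal separated subset of its intersection with $(0,1/2]$; here $l\ge1$. By symmetry, (13) holds with $m=2l$ and $\mu=1$.

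Let $q$ be the largest integer with $qu\le1/4$ and $qt_l\le1/2$. Then $q\ge1$ and $q\gtrsim\min(\rho^{1/4},k^{3/4})$. The $ql$ points
$$jt_l+t_i,\qquad0\le j<q,\quad1\le i\le l,$$
lie in $(0,1/2]$ and in $B_{qu}\subset B_{1/4}$. Each gap between consecutive points equals either $t_1$ or some $t_{i+1}-t_i$, so they are separated. By (10), $ql\le25J$. Hence (13) gives
$$\rho^3q^2\lesssim\sqrt z .$$

If $k^{3/4}\le\rho^{1/4}$, then $q^2\gtrsim\sqrt k$. So (14) holds, and again $\rho^5\lesssim n/s$.

Otherwise $J\gtrsim q\gtrsim\rho^{1/4}$ and $z\gtrsim\rho^7$. Then (9) gives
$$n\gtrsim Jz^{5/4}\gtrsim\rho^{1/4+35/4}=\rho^9 .$$

This proves the second part of (6). ∎

### A.3 Proof of Proposition 1

For $M\ge M_0$, the function $F$ is supported in $[-2N,2N]$ and $\alpha\asymp(sN)^{-1/2}$. Its mass is $\lesssim(N/s)^{1/2}$, which is at most one if $c_0$ is small. We also take $c_0\le1/128$.

**Proof of (4).** Replacing $x$ by $x+dj$ adds $j/M$ to the argument of $G$ in (2). Since $Z$ is centred, Taylor's formula gives
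$$|\mathbb EF(x+dZ)-F(x)|\lesssim\alpha(a/M)^2 .$$
As a function on $\mathbb R$, $F$ satisfies $|F''|\lesssim\alpha/(Md^2)$, so
$$|\mathbb EF(x+W)-F(x)|\lesssim\alpha(b/d)^2/M .$$
The sum of these two bounds controls $|K^\circ*F-F|$, which is supported on $O(N)$ points. This gives the first two terms of (4). The third comes from $\|K^\circ\|^2=1/\{(2a+1)(2b+1)\}$.

**Proof of (3).** By Taylor's formula,
$$F(x)=F_0(x)+F_1(x)\cos(2\pi x/d)+F_2(x),\tag{15}$$
where $F_0(x)=\alpha G(x/N)$, $F_1(x)=\alpha G'(x/N)/(2\pi M)$ and $\|F_2\|\lesssim s^{-1/2}M^{-2}$. The middle term has norm $\asymp s^{-1/2}/M$. Indeed, $|G'|$ is bounded below on some interval, and the squared cosine sums to at least $d/2$ over each period.

Let $\|\cdot\|_A$ denote the $L^2$ norm on $A\subset\mathbb T$. Parseval's identity, applied to the second differences of $F_0$ and the first differences of $F_1$, gives for $\eta>0$
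$$\|\hat F_0\|_{\{|t|\ge\eta\}}\lesssim\frac{s^{-1/2}}{(\eta N)^2},\qquad\|\hat F_1\|_{\{|t|\ge\eta\}}\lesssim\frac{s^{-1/2}}{M\eta N}.\tag{16}$$
Take $\eta=1/(2d)$ and $A=\{|t|\ge\eta\}$. Both bounds are then $O(s^{-1/2}M^{-2})$. Since $d\ge2$, multiplication by $\cos(2\pi x/d)$ moves all frequencies $|t|<\eta$ into $A$. Hence, for $M_0$ large,
$$\|\hat F\|_A^2\gtrsim1/(sM^2).$$

A symmetric unimodal kernel is a mixture $K=\sum_j\lambda_jU_j$. We have $|\hat U_j(t)|\le1/\{(2j+1)|\sin\pi t|\}$, which is at most $d/(2j+1)$ on $A$.

If the indices with $2j+1\le4d$ have total weight at most $1/4$, then $|\hat K|\le1/2$ on $A$. The squared bias is then $\gtrsim1/(sM^2)$.

Otherwise $K$ gives mass at least $1/4$ to a set of at most $4d$ points, so $\|K\|^2\ge1/(64d)$. Since $\|K*F\|^2\le1/s\le1/(128d)$, the variance term is at least $1/(128nd)$. ∎

### A.4 Proof of the lower bound in Theorem 1

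Geometric distributions realise every value $s>1$, and $\Gamma_n\ge1$. We may therefore assume that $n$ is large and $s\ge n^{1/5}$. The parameters of Table 1 then satisfy the conditions of Proposition 1. The last two columns follow by substitution, using $2\lfloor x\rfloor+1\ge x$ for $x\ge0$. In each row their ratio is $\Psi(n,s)$.

It remains to turn $F$ into a pmf. For large $j$, put
$$f=\beta F+\Big(1-\beta\sum_xF(x)\Big)U_j .$$
By continuity we can choose $\beta\in[0,1]$ so that $\|f\|^2=1/s$. This pmf is unimodal. As $j\to\infty$ we have $\|U_j\|\to0$, so $\beta\to1$ and $\|f-F\|\to0$. By (1), $|R(K,f)-R(K,F)|\lesssim\|f-F\|$ uniformly in $K$. Thus (3) and (4) hold for $f$ when $j$ is large enough, and $\Gamma_n(f)\gtrsim\Psi(n,s)$. ∎

### A.5 Proof of Proposition 2

Take the preceding example with $s=n^{1/3}$ and $\|f-F\|\le n^{-2}$. Then $d=2$, $b=0$ and $M\asymp n^{1/3}$, and (4) gives $R(K^\circ,f)\lesssim n^{-17/15}$.

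Let $A=\{|t-1/2|\le N^{-1/2}\}$ and $B=[1/8,3/8]$. The middle term of (15) has transform $\hat F_1(t-1/2)$. So (16) gives
$$\|\hat f\|_A\gtrsim n^{-1/2},\qquad\|\hat f\|_B=o(n^{-1/2}).$$

Put $\xi(t)=n^{-1}\sum_je^{2\pi itX_j}-\hat f(t)$. Then $\mathbb E|\xi(t)|^2=(1-|\hat f(t)|^2)/n$ and $\mathbb E|\xi(t)|^4\lesssim n^{-2}$. By Markov's inequality, $\sqrt n\|\xi\|_A\to0$ in probability. By the Paley–Zygmund inequality applied to $\|\xi\|_B^2$, we have $\|\xi\|_B\gtrsim n^{-1/2}$ with probability bounded away from zero.

The transform of $\tilde f_K-f$ is $\hat K\xi-(1-\hat K)\hat f$. Let $K$ be symmetric and unimodal. If $K(0)\ge3/4$, then $\hat K\ge1/2$ everywhere, and
$$\|\tilde f_K-f\|\ge\tfrac12\|\xi\|_B-\|\hat f\|_B .$$
If $K(0)<3/4$, the mixture representation gives $|\hat K(t)|\le K(0)/|\sin\pi t|\le4/5$ on $A$ for large $n$, and
$$\|\tilde f_K-f\|\ge\tfrac15\|\hat f\|_A-\|\xi\|_A .$$
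Neither right-hand side depends on $K$. Both are $\gtrsim n^{-1/2}$ on a common event whose probability is bounded away from zero. ∎

### A.6 Proof of Theorem 2

To a sequence $\varphi$ associate its step function of mesh $1/j$, namely $x\mapsto j\varphi(\lfloor jx+1/2\rfloor)$. Its squared $L^2$ norm is $j\|\varphi\|^2$.

Suppose that the step functions of sequences $f_j$ and of kernels $K_j$ converge in $L^2(\mathbb R)$ to $f$ and to a probability density $K$. If $Y_j\sim K_j$, the law of $Y_j/j$ converges weakly to $K$. The step function of $K_j*f_j$ is the convolution of this law with the step function of $f_j$, so it converges to $K*f$ in $L^2$. Therefore
$$jR(K_j,f_j)\to R(K,f).\tag{17}$$

**Upper bound.** Given $f$ and $K$, let $f_j(x)$ and $K_j(x)$ be their integrals over $[(x-\frac12)/j,(x+\frac12)/j]$. Then $f_j$ is unimodal and $s(f_j)\to\infty$. Let $T_k$ be the discretisation of $E_k$ with mesh 1. Together with $T_0$, these kernels form a standard family. By Theorem 1 and (17), there are integers $k_j$ such that
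$$\limsup_j\,jR(T_{k_j},f_j)\lesssim n^{1/9}R(K,f).$$
Pass to a subsequence along which $k_j/j\to h\in[0,\infty]$. The case $h=0$ is impossible, because the rescaled variance term would diverge. If $0<h<\infty$, the limit on the left is $R(E_h,f)$ by (17). If $h=\infty$, it is $\int f^2=\lim_{h\to\infty}R(E_h,f)$. This proves the upper bound.

**Lower bound.** The ratio is at least one, so we may fix a large $n$. Use the last row of Table 1 with $s=dn^{1/3}$, and let $d\to\infty$. The step functions of $F$ and $K^\circ$ with mesh $1/d$ converge in $L^2$. Their limits are a compactly supported unimodal function $F_\infty$ of mass at most one, and the uniform density $K_\infty$ on
$$\bigcup_{|i|\le a}\big[i-n^{-1/36}/4,\ i+n^{-1/36}/4\big].$$
The discretisations of $E_h$ are symmetric and unimodal. Hence (3), (4) and (17) give
$$R(E_h,F_\infty)\gtrsim n^{-1}\quad\text{for all }h>0,\qquad R(K_\infty,F_\infty)\lesssim n^{-10/9}.$$
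Spread the missing mass of $F_\infty$ uniformly over a sufficiently long interval containing its support. As in A.4, this gives a unimodal density with the same two bounds. ∎
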